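# Limits of Approximate Separation for Time-Varying Two-Player LQG Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A centralized LQG controller is designed by one forward and one backward sweep over the horizon, each carrying a single matrix. Lessard and Nayyar solved the two-player partially nested problem and found that its recursions are coupled. We ask whether the coupling can be avoided by accepting a linear controller whose cost is within a fixed factor of optimal. For time-varying plants, and algorithms that pass semialgebraic functions of the data between stages, it cannot, however large the factor. First, a two-sweep algorithm must carry $\Omega(T)$ numbers on a horizon $T$, even for scalar subsystems. If it carries a fixed number of continuous quantities, its worst-case factor is exponential in $T$, even on uniformly bounded data. Second, every nonsingular linear system in $n^2$ unknowns can be encoded, to arbitrary accuracy, in a two-player problem of dimension $O(n)$ and horizon $O(n^2)$. Third, for subsystems of dimension $n$ and any number of sweeps, $\Omega(n^2\min\{n^2,T\})$ numbers must cross the middle of the horizon. The exact optimum can be found with three sweeps and with this order of communication.

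## 1 Introduction

The separation principle gives centralized LQG design a simple form. At any time, the past of the model matters only through an error covariance, and the future only through a cost-to-go matrix. Neither matrix depends on the other. When a decentralized problem lacks this property, one may hope to recover it by giving up some performance. This raises two questions.

1. Can one forward and one backward recursion, of size independent of the horizon, produce a controller within a constant factor of optimal?
2. If more recursions are allowed, can they be as small as Riccati recursions?

We answer both negatively for the time-varying two-player problem of Lessard and Nayyar [9], in a model of computation defined in Section 3. In this problem, influence and information flow from the first subsystem to the second only.

The problem is partially nested, so linear strategies are optimal [5]. The solution in [9] consists of four Riccati recursions and a linear boundary-value problem. Its cost is linear in the horizon, as in the centralized case. Infinite-horizon solutions are known for two players [8] and for chains [13], and structural results extend to a class of multitree problems [11]. You and Zhang [14] give Riccati recursions for a broad class of partially nested problems. Their state includes the private information, which here grows with time. These works are constructive and do not exclude simpler approximate designs. Constant-factor designs do exist for a scalar two-controller problem that is not partially nested [12].

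Our model of real-valued communication follows Abelson [1]. The closest lower bound is due to Luo and Tsitsiklis [10]. For a restricted class of protocols, they show that computing an entry of $(X+Y)^{-1}$ from separately held $N\times N$ matrices takes $\Omega(N^2)$ messages. We need a version for limits of approximate protocols and prove it as Lemma 10. We also borrow set-membership reductions and the rectangle property from communication complexity [6], and the use of the Borsuk–Ulam theorem from nonlinear approximation [4]. Proving a structured problem hard by embedding general linear systems is an idea used by Kyng and Zhang [7].

The paper makes three contributions. In Section 4, we show that two sweeps of bounded size cannot guarantee a constant factor. In Section 5, we construct plants for which every near-optimal controller solves a prescribed linear system. In Section 6, we use these plants to determine, up to absolute constants, the communication needed for any finite factor.

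## 2 Notation

Subscripts denote time or a block index, and superscripts denote the player. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_l$ for a standard basis vector. Matrices carry the trace inner product. The symbol $[\mathcal P]$ is $1$ if the statement $\mathcal P$ holds and $0$ otherwise.

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. This covers any bounded number of arithmetic operations, comparisons, eigenvalue computations and algebraic Riccati solves. Compositions and derivatives of such functions are semialgebraic. A semialgebraic function $f$ on an open set satisfies a nonzero polynomial equation $P(z,f(z))=0$, and it is continuous off the zero set of some nonzero polynomial [3].

## 3 Problem statement

For $0\le t<T$, consider
$$
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t .
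$$
Each vector has two blocks, and $A_t,B_t,C_t$ are block lower triangular. An instance has *size $n$* if each of $x^i,u^i,y^i$ has dimension $n$. The vectors $x_0$ and $(w_t,v_t)$, $0\le t<T$, are independent, centered and Gaussian. Their covariances are $\Sigma_{\rm init}$ and $\begin{bmatrix}W_t&U_t^{\mathsf T}\\U_t&V_t\end{bmatrix}$. The cost is
$$
\mathcal J=\mathbb E\left(\sum_{t=0}^{T-1}\begin{bmatrix}x_t\\u_t\end{bmatrix}^{\mathsf T}\begin{bmatrix}Q_t&S_t\\S_t^{\mathsf T}&R_t\end{bmatrix}\begin{bmatrix}x_t\\u_t\end{bmatrix}+x_T^{\mathsf T}P_{\rm final}x_T\right).
$$
As in [9], the weights are positive semidefinite, and $R_t,V_t$ are positive definite.

> **Problem 1 (Two-player LQG).** Minimize $\mathcal J$, where $u^1_t$ may depend on $y^1_{0:t-1}$ and $u^2_t$ may depend on $y_{0:t-1}$.

Let $\mathcal J^\star$ be the minimum. It is attained by a *linear strategy*
$$
u_t=\sum_{r<t}\Theta_{tr}y_r,\qquad \Theta^{12}_{tr}=0 .
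$$

Now cut the horizon at a time $\tau$, and put $L=\min\{\tau,T-\tau\}$. One party, the *past*, holds $\Sigma_{\rm init}$ and the matrices of the stages $t<\tau$. The other, the *future*, holds the remaining data. A *protocol* is a finite sequence of real messages, sent in a fixed order. Each message is a function of the sender's data and the earlier messages. At the end, each party computes an output from its data and the messages. All these functions are semialgebraic unless stated otherwise. They may depend on $n,T,\tau$ in any way.

> **Problem 2 (Design across a cut).** Given $\alpha\ge1$, find a protocol such that, for every instance, there is a linear strategy with $\mathcal J\le\alpha\mathcal J^\star$ for which the past outputs $\Theta_{tr}$, $r<t<\tau$, and the future outputs $\Theta_{tr}$, $\tau\le r<t$.

We say that such a protocol has *ratio $\alpha$*. The output requirement does not favor any controller architecture. It is met whenever each party knows, for its own stages, the matrices of a linear state-space controller of any order.

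A *sweep of width $w$* visits the stages in forward or backward order and hands $w$ numbers from each stage to the next. Each stage sees its own data, remembers everything it receives, and finally outputs its controller matrices. An algorithm with $k$ such sweeps gives a protocol with at most $kw$ messages at every cut. A forward recursion for the gains counts as a sweep even if it is run online.

A protocol has *two rounds* if one party sends $w\ge0$ messages and afterwards only the other party speaks. Every two-sweep algorithm gives such a protocol. If both sweeps have the same direction, we regard the first round as empty.

## 4 Structural results

We first record what is achievable. The centralized case is classical [2].

**Lemma 3.** *If both players observe $y_{0:t-1}$, an optimal controller is computed by two independent sweeps of width $O(n^2)$. They carry the error covariance $\Sigma_t$ forward and the cost-to-go matrix $P_t$ backward.*

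For Problem 1, we use the following result [9, Theorems 10 and 12]. Besides $\Sigma_t$ and $P_t$, there is a forward Riccati recursion for a matrix $\Gamma_t$ and a backward one for a matrix $F_t$. There is also a system of affine equations
$$
\begin{aligned}
\hat\Sigma^{21}_{t+1}&=g_{1,t}(\hat\Sigma^{21}_t,\hat K^{21}_t),&\qquad \hat P^{21}_t&=g_{2,t}(\hat P^{21}_{t+1},\hat L^{21}_t),\\
\hat L^{21}_t&=g_{3,t}(\hat\Sigma^{21}_t,\hat K^{21}_t),& \hat K^{21}_t&=g_{4,t}(\hat P^{21}_{t+1},\hat L^{21}_t),
\end{aligned}\tag{1}
$$
with $\hat\Sigma^{21}_0=\Sigma^{21}_{\rm init}$ and $\hat P^{21}_T=P^{21}_{\rm final}$. Its coefficients at stage $t$ are rational in that stage's data and in $\Sigma_t,\Gamma_t,P_{t+1},F_{t+1}$. The system is solvable. Each solution gives an optimal controller whose matrices at stage $t$ are rational in these quantities and in $\hat L^{21}_t,\hat K^{21}_t$.

**Lemma 4.** *Problem 1 is solved exactly by three sweeps of width $O(n^4)$.*

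**Proof.** This is the elimination method of [9], arranged in sweeps. The first sweep carries $\Sigma_t,\Gamma_t$ forward.

Let $\mathcal S_t$ be the set of pairs $(\hat\Sigma^{21}_t,\hat P^{21}_t)$ that extend to a solution of (1) on stages $t,\dots,T-1$, including the terminal condition. It is an affine subspace of $\mathbb R^{2n^2}$, so $O(n^4)$ numbers describe it. Gaussian elimination gives $\mathcal S_t$ from $\mathcal S_{t+1}$. The second sweep carries $P_t,F_t,\mathcal S_t$ backward.

The third sweep starts from a point of $\mathcal S_0$ that satisfies the initial condition. Stage $t$ extends the point it receives to a solution of its own equations ending in $\mathcal S_{t+1}$. Choosing least-norm solutions makes each step semialgebraic. ∎

The rest of this section shows that the third sweep is needed.

### 4.1 A scalar example

A *relay* is an instance of size $1$ of the following form. The state $x^1_t=\xi\sim\mathcal N(0,\sigma)$ is constant, $x^2_0=0$, and the terminal cost is $f(x^2_T-\xi)^2$, with $\sigma,f>0$. There is no process noise and no other state cost. All measurement noises are independent.

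Player 2 is *active* at $\ell_2$ stages before the cut, and Player 1 is active at $\ell_1$ stages after it. Number a player's active stages $r=0,\dots,\ell-1$. At stage $r$ it measures $\xi$ with noise variance $V_r$, and its input $u$ is added to $x^2$ at cost $R_ru^2$. An inactive player measures pure unit noise, and its input has unit weight and no effect.

For each player and $1\le r\le\ell$, define
$$
g_r=\sum_{i=r}^{\ell-1}R_i^{-1},\qquad s_r=\sum_{i=0}^{r-2}V_i^{-1},\qquad \theta=\min_{1\le r\le\ell}(1+fg_r)(1+\sigma s_r).\tag{2}
$$
Any sequences $g_1>\dots>g_\ell=0$ and $0=s_1<\dots<s_\ell$ can be realized. We fix the two unused parameters by setting $R_0=R_1$ and $V_{\ell-1}=V_{\ell-2}$.

Let $\theta_i$ be the value of $\theta$ for Player $i$. Given a linear strategy, the *share* $\gamma_i$ of Player $i$ is the sum of $\Theta^{ii}_{tt'}$ over all pairs $t'<t$ of its active stages.

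**Lemma 5.** *For every relay there are numbers $h_1,h_2$ with $\sigma f/\theta_i\le h_i\le\ell_i\sigma f/\theta_i$ such that:*

*(i) $\mathcal J^\star\le\min\{h_1,h_2\}$.*

*(ii) Every linear strategy has $\mathcal J\ge\gamma_i^2h_i+(1-\gamma_i)^2h_j$ whenever $\{i,j\}=\{1,2\}$.*

**Proof.** Let $h_i$ be the least cost when Player $i$ acts alone with a linear strategy. Then (i) is immediate.

To compute $h_i$, put $\sigma_r=\sigma/(1+\sigma s_r)$ and $\sigma_{\ell+1}=0$. Write $\xi=\delta_1+\dots+\delta_\ell$. For $r<\ell$, the term $\delta_r$ is the change in the conditional mean caused by measurement $r-1$, and $\delta_\ell$ is the remaining error. These terms are independent and have variances $\sigma_r-\sigma_{r+1}$.

Exactly the inputs $r,\dots,\ell-1$ may depend on $\delta_r$. The least cost per unit variance of $\delta_r$ is therefore
$$
\min_u\ \sum_{k\ge r}R_ku_k^2+f\Big(1-\sum_{k\ge r}u_k\Big)^2=\frac f{1+fg_r}=:\pi_r .
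$$
Hence $h_i=\sum_r\pi_r(\sigma_r-\sigma_{r+1})$. Since $\pi_r$ increases with $r$,
$$
\max_r\pi_r\sigma_r\le h_i\le\sum_r\pi_r\sigma_r,
$$
which gives the stated bounds.

For (ii), set all pure-noise measurements to zero. By linearity and independence, this cannot increase the cost. Player 2 is active before Player 1, and Player 1 never sees $y^2$. So each player's active inputs now depend only on its own active measurements.

The sum of Player $i$'s active inputs is $\gamma_i\xi+\nu$, where $\nu$ is independent of $\xi$ and of the corresponding sum $p$ for Player $j$. The terminal cost therefore splits as
$$
f\,\mathbb E\nu^2+f\,\mathbb E\big(p-(1-\gamma_i)\xi\big)^2 .
$$
Add each player's input cost to its term. The two totals are costs of tracking $\gamma_i\xi$ and $(1-\gamma_i)\xi$ alone. They are at least $\gamma_i^2h_i$ and $(1-\gamma_i)^2h_j$. ∎

### 4.2 Lower bound for two sweeps

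Call an instance of size $1$ *normalized* if:

- $A_t$ is diagonal with diagonal entries in $[\frac12,2]$, and $B_t,C_t$ have entries in $\{0,1\}$;
- $R_t=V_t=I$ and $Q_t=S_t=U_t=W_t=0$;
- $\Sigma_{\rm init}=\operatorname{diag}(1,0)$, and the terminal cost is $(x^1_T-x^2_T)^2$.

**Theorem 6.** *Let $n=1$ and $L\ge3$. Consider a two-round protocol with $w$ messages in its first round, in which either party may speak first. The second-round messages and the outputs may be arbitrary functions.*

*(i) If the first-round messages are semialgebraic and the ratio is finite, then $w\ge L-2$.*

*(ii) If the first-round messages are continuous and the ratio is $\alpha$ on normalized instances, then*
$$
\alpha\ge\frac{2^{\,cL/(w+3)}}{6(w+3)},
$$
*where $c>0$ is an absolute constant.*

**Proof.** We give the first speaker a list of numbers and the listener a query. A good controller will reveal whether the query is in the list.

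Fix $\Lambda\ge2$ and $\ell\ge3$. Take a list $1=\kappa_1<\dots<\kappa_\ell$ and a query $z\ge1$. The speaker's player has $\ell$ active stages, chosen as follows.

- If the past speaks first, take $(\sigma,f)=(1,z^2)$. Set $s_r=\kappa_r-1$ for all $r$, and $g_r=\kappa_r^{-2}$ for $r<\ell$.
- If the future speaks first, take $(\sigma,f)=(z^2,1)$. Set $g_{\ell+1-r}=\kappa_r-1$ for all $r$, and $s_{\ell+1-r}=\kappa_r^{-2}$ for $r<\ell$.

The listener's player has two active stages, with $fg_1=\sigma s_2=\Lambda z-1$. In both cases the speaker's data depend only on the list, and the listener's only on $z$. By (2),
$$
\theta_{\rm sp}=\min\Big\{\min_{r<\ell}\big(\kappa_r+z^2/\kappa_r\big),\ \kappa_\ell\Big\},\qquad \theta_{\rm li}=\Lambda z .
$$

Choose centers with $\bar\kappa_1=1$ and $\bar\kappa_{r+1}\ge\Lambda^4\bar\kappa_r$. Consider the lists $\kappa_r(\varepsilon)=\bar\kappa_r\Lambda^{\varepsilon_r}$, where $\varepsilon_1=\varepsilon_\ell=0$ and $(\varepsilon_2,\dots,\varepsilon_{\ell-1})$ ranges over $[-1,1]^{\ell-2}$. We claim that if $w\le\ell-3$ and the first-round messages are continuous on this cube, then
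$$
\alpha\ge\Lambda/(6\ell).\tag{3}
$$

The boundary of the cube is a centrally symmetric sphere of dimension $\ell-3$. By the Borsuk–Ulam theorem, some boundary points $\varepsilon$ and $-\varepsilon$ give the same first-round messages. Pick $r$ with $|\varepsilon_r|=1$, and let $z=\kappa_r(\varepsilon)$. The listener's output is the same for both lists. Its player therefore has the same share $\gamma$ in both instances.

For the list $\kappa(\varepsilon)$ we have $\theta_{\rm sp}\le2z$, so $h_{\rm sp}/h_{\rm li}\ge\Lambda/4$. If $\gamma\le\frac12$, Lemma 5 gives $\mathcal J/\mathcal J^\star\ge\Lambda/16$.

Every entry of $\kappa(-\varepsilon)$ differs from $z$ by a factor of at least $\Lambda^2$, and the last entry exceeds $z$. For this list $\theta_{\rm sp}\ge\Lambda^2z$, so $h_{\rm li}/h_{\rm sp}\ge\Lambda/\ell$. If $\gamma\ge\frac12$, Lemma 5 gives $\mathcal J/\mathcal J^\star\ge\Lambda/(4\ell)$. This proves (3).

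*Part (i).* Take $\ell=L$ and suppose $w\le L-3$. The messages are continuous off the zero set of a nonzero polynomial $\Delta(\kappa_2,\dots,\kappa_\ell)$. Take an integer $E>\max\{1,\deg\Delta\}$, and set $\bar\kappa_r=Y^{E^r}$ for $r\ge2$.

Distinct monomials of $\Delta$ now grow as distinct powers of $Y$. For fixed $\Lambda$ and large $Y$, one monomial dominates on the whole cube, so $\Delta$ has no zero there. Thus (3) holds for every $\Lambda$, which contradicts $\alpha<\infty$.

*Part (ii).* Take $\ell=w+3$ and $\bar\kappa_r=\Lambda^{4(r-1)}$. We normalize the relays by inserting stages at which neither player is active, and by using the coordinates $\varphi_tx^1_t$ and $\psi_tx^2_t$.

At both ends of an active stage, take $\varphi=V_r^{-1/2}$ and $\psi=R_r^{1/2}$. Multiply the active measurement by $\varphi$ and the active input by $\psi$. Also take
$$
(\varphi_0,\psi_0)=(\sigma^{-1/2},1),\qquad \varphi_\tau=\psi_\tau=1,\qquad \varphi_T=\psi_T=f^{1/2},
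$$
and interpolate geometrically over the inserted stages. The result is normalized provided that $\varphi$ and $\psi$ change by a factor of at most $2$ per stage.

The speaker's consecutive values of $V_r$, and of $R_r$, differ by factors $\Lambda^{O(1)}$. Each gap between its active stages therefore needs $O(\log\Lambda)$ stages. All parameters lie between $\Lambda^{-O(\ell)}$ and $\Lambda^{O(\ell)}$, so each of the five other gaps needs $O(\ell\log\Lambda)$ stages. Hence $c_0\ell\log_2\Lambda$ stages on each side suffice, for an absolute constant $c_0$.

Fix the gap lengths in advance. The speaker's data are then continuous functions of $\varepsilon$ alone, and the listener's data depend on $z$ alone. The listener's output still determines its share. Now apply (3) with $\Lambda=2^{L/(c_0\ell)}$. If this number is less than $2$, the asserted bound is trivial. ∎

Part (i) is sharp in order, since the shorter side can send all its $O(L)$ data. Part (ii) also holds if the first round consists of $w$ bits computed in any way. In that case two of the $2^{w+1}$ vertices of the cube give the same messages, and they replace $\varepsilon$ and $-\varepsilon$.

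## 5 Explicit construction

With more rounds, the obstacle is the size of the linear system (1). We now show that a two-player problem can contain an arbitrary dense system of this size, even when only an approximate controller is required.

The idea is as follows. Player 2 sees each disturbance as it occurs and must respond at once, because a later response is far more expensive. Player 1 later sees only the accumulated disturbance and must cancel the accumulated response. This forces Player 2 to use the same gain at every stage. Each stage can then impose its own linear equation on that gain.

**Theorem 7.** *Let $m\ge1$ and $k\ge2$. Let $M\in\mathbb R^{mk\times mk}$ be nonsingular, $\beta\in\mathbb R^{mk}$, and $0<\rho\le\frac12$. There is an instance of Problem 1 with size $\max\{3m,k+2\}$ and horizon $5k^2+1$, whose data are rational in $(M,\beta,\rho)$, with the following properties.*

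*(i) The $i$-th group of $m$ rows of $(M,\beta)$ enters only the stages $5k(i-1)\le t<5ki$.*

*(ii) $\mathcal J^\star\le C\rho$.*

*(iii) For every linear strategy, a fixed set of $mk$ entries of $\Theta^{11}_{T-1,T-2}$ forms a vector $\chi$ with $|M\chi-\beta|\le C\sqrt{\mathcal J}$.*

*Here $C$ depends on $m,k,M,\beta$ but not on $\rho$.*

**Proof.** We use $x^1,y^1\in\mathbb R^k\times\mathbb R\times\mathbb R$, $\;x^2,u^1,u^2\in(\mathbb R^m)^3$, and $y^2\in\mathbb R$. The three factors are called *slots* $0,1,2$. To reach the stated size, or any larger one, add zero states, pure-noise measurements, and inputs with unit weight and no effect. None of these changes the argument.

*The plant.* Let $\lambda=1/\rho$, and let $\nu_t\in\mathbb R$ and $\nu'_t\in\mathbb R^{k+2}$ be independent standard Gaussians. Take $x_0=0$ and
$$
\begin{aligned}
x^1_{t+1}&=\lambda(I-D^1_t)x^1_t+c_t\nu_t,&\qquad y^1_t&=D^1_tx^1_t+\sqrt\rho\,\nu'_t,\\
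x^2_{t+1}&=\lambda(I-D^2_t)x^2_t+u^2_t+\rho\, b_t\nu_t,& y^2_t&=\nu_t .
\end{aligned}
$$
There is no terminal cost, and the stage cost is
$$
|u^1_t-D^2_tx^2_t|^2+|a_{t-1}u^2_t|^2+\rho|u^2_t|^2 .\tag{4}
$$
Certain slots are *read* at certain times. The matrix $D^1_t$ projects onto the slots read at time $t$, and $D^2_t$ projects onto those read at time $t-1$. The matrix $a_t$ and the vectors $b_t,c_t$ vanish except at *test times*. The assumptions of Section 3 hold.

*The schedule.* There are $k^2$ cycles. Cycle $r$ has four test times $5r-5,\dots,5r-2$ and one read time $5r-1$. Let $j(r)=1$ for odd $r$ and $j(r)=2$ for even $r$. Cycle $r<k^2$ reads slot $j(r-1)$, and the last cycle reads all slots.

Partition $M$ into $m\times m$ blocks $M_{il}$, and $\beta$ into blocks $\beta_i$. For the cycle $r=(i-1)k+l$, with $1\le i,l\le k$, put $c=(e_l,1,1)$.

The first three tests of the cycle correspond to $j=0,1,2$. In test $j$, the vector $c_t$ agrees with $c$ in slot $j$ and is zero elsewhere. The matrix $a_t$ projects onto the other two slots, and $b_t=0$.

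In the fourth test, $c_t=c$, and $b_t$ equals $[l=k]\beta_i$ in slot $j(r-1)$ and zero elsewhere. For a vector $\omega$ with slots $\omega_0,\omega_1,\omega_2$, we set
$$
a_t\omega=M_{il}\,\omega_0+[l>1]\,\omega_{j(r-1)}-[l<k]\,\omega_{j(r)} .
$$
Property (i) is now clear.

*Proof of (ii).* Let $M\chi=\beta$, with blocks $\chi_1,\dots,\chi_k$. For $r=(i-1)k+l$, define the partial sum $s_r=\sum_{l'\le l}M_{il'}\chi_{l'}$, and put $s_0=0$. Let $X^r$ be block diagonal with respect to the slots, with
$$
X^r_{00}=[\chi_1\ \cdots\ \chi_k],\qquad X^r_{j(r-1),j(r-1)}=s_{r-1},\qquad X^r_{j(r),j(r)}=s_r .\tag{5}
$$
Then $a_t(X^rc_t-b_t)=0$ at every test time of cycle $r$. Moreover, a diagonal block changes only after its slot has been read.

After a test time $t$ of cycle $r$, let Player 2 apply $u^2_{t+1}=(X^rc_t-b_t)y^2_t$. After slot $j$ is read at time $t'$ in cycle $r$, let slot $j$ of $u^1_{t'+1}$ be $X^r_{jj}$ times slot $j$ of $y^1_{t'}$. All other inputs are zero.

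The response to $\nu_t=1$ has $x^1_{t+1}=c_t$ and $x^2_{t+2}=X^rc_t$. Each slot of these vectors grows by the factor $\lambda$ per stage until it is reset. So the first two terms of (4) vanish on this response. The third term costs a constant times $\rho$, and so does Player 1's response to $\sqrt\rho\,\nu'$. This proves (ii).

*Proof of (iii).* Fix a linear strategy and a cycle $r$. Let $t_j\ge5r-1$ be the next read time of slot $j$. Define $X^r$ by its slot blocks:
$$
X^r_{j'j}=\begin{cases}\lambda^{t_j-t_{j'}}\big(\Theta^{11}_{t_{j'}+1,\,t_j}\big)_{j'j},&t_j\le t_{j'},\\[2pt]0,&t_j>t_{j'}.\end{cases}
$$

Let $t$ be a test time of this cycle. Consider the response to $\nu_t=1$ with all other noises zero. Its cost is at most $\mathcal J$, because $\mathcal J$ is the sum of the costs of the responses to the independent noise components. Write $\omega^q=u^2_{t+1+q}$ for Player 2's inputs in this response.

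For each $j$, Player 1 sees $\lambda^{t_j-t-1}(c_t)_j$ in slot $j$ at time $t_j$. All its other measurements are zero. Therefore, in slot $j$,
$$
(u^1_{t_j+1})_j=\lambda^{t_j-t-1}(X^rc_t)_j,\qquad
(x^2_{t_j+1})_j=\lambda^{t_j-t-1}\Big(b_t+\sum_{q=0}^{t_j-t-1}\rho^q\omega^q\Big)_j .
$$
Since $t_j\ge t+1$, the common factor is at least $1$. The first term of (4) then gives
$$
X^rc_t-b_t=\omega^0+d+d',\qquad |d|\le\sqrt{\mathcal J},\qquad |d'|\le\sum_{q\ge1}\rho^q|\omega^q| .
$$
By Cauchy–Schwarz and the third term of (4),
$$
|d'|^2\le\frac{\rho}{1-\rho^2}\cdot\rho\sum_q|\omega^q|^2\le\mathcal J .
$$
The second term of (4) gives $|a_t\omega^0|\le\sqrt{\mathcal J}$. With $\bar a=\max_t\|a_t\|$, we conclude that
$$
|a_t(X^rc_t-b_t)|\le\eta:=(1+2\bar a)\sqrt{\mathcal J}.\tag{6}
$$

Let $\bar X^r$ be the block-diagonal part of $X^r$. The first three tests and (6) give $|(X^r-\bar X^r)c|\le3\eta$. The fourth test then gives
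$$
|a_t(\bar X^rc-b_t)|\le(1+3\bar a)\eta .
$$

A diagonal block of $X^r$ depends only on the next read time of its slot. Hence the matrices $\bar X^r$ have the form (5) for some vectors $\chi_l$ and $s_r$. In particular, $[\chi_1\cdots\chi_k]$ is the $(0,0)$ block of $\Theta^{11}_{T-1,T-2}$. The last inequality reads
$$
\big|M_{il}\chi_l+[l>1]s_{r-1}-[l<k]s_r-[l=k]\beta_i\big|\le(1+3\bar a)\eta .
$$
Summing over $l$ cancels the vectors $s_r$. This leaves $|(M\chi-\beta)_i|\le k(1+3\bar a)\eta$ for every $i$, which proves (iii). ∎

Together, (ii) and (iii) show that every linear strategy with $\mathcal J\le\alpha\mathcal J^\star$ satisfies
$$
|\chi-M^{-1}\beta|\le C'\sqrt{\alpha\rho},\tag{7}
$$
where $C'$ does not depend on $\rho$ or $\alpha$.

## 6 Limits of efficient computation

Theorem 7 has a direct consequence for arithmetic cost. Suppose $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, with $\omega>2$. Centralized design then takes $O(Tn^\omega)$ operations.

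**Corollary 8.** *Suppose that, for some fixed $\alpha$, every instance of Problem 1 can be solved within the factor $\alpha$, by a state-space controller of order $O(n)$, in $O(Tn^\omega)$ exact arithmetic operations and comparisons. Then every nonsingular $N\times N$ linear system can be solved with error $O(\sqrt\rho)$ in $O(N^{1+\omega/2})$ such operations. The error constant depends on the system, and the operation count does not depend on $\rho$.*

**Proof.** Take $m=k=\max\{2,\lceil\sqrt N\rceil\}$ and pad the system with an identity block. The instance of Theorem 7 has $n=O(\sqrt N)$ and $T=O(N)$. Each stage is built in $O(n^\omega)$ operations, and $\Theta_{T-1,T-2}$ is a product of two controller matrices. Now apply (7). ∎

Since $1+\omega/2<\omega$, matching the centralized cost would solve dense linear systems faster than the $O(N^\omega)$ cost of fast elimination. This statement is a reduction. For communication we can prove an unconditional bound.

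The first step is a standard form of Puiseux's theorem with parameters. It lets us differentiate the limit $\rho\to0$ in (7).

**Lemma 9.** *Consider finitely many semialgebraic functions $f(z,\rho)$ on $\Omega\times(0,\rho_0)$, with $\Omega$ open and nonempty. There are a nonempty open box $\Omega'\subset\Omega$ and $\rho_1>0$ such that all of them are analytic on $\Omega'\times(0,\rho_1)$. Each one that is pointwise bounded as $\rho\to0$ converges on $\Omega'$ to an analytic function, and its $z$-derivatives converge to those of the limit.*

**Proof.** Each $f$ satisfies a square-free polynomial equation $P(z,\rho,f)=0$. Let $\Delta(z,\rho)$ be the product of the leading coefficients and discriminants of these polynomials in $f$, and of nonzero polynomials vanishing on the discontinuities. Write $\Delta=\rho^j\Delta_0$ with $\Delta_0(\cdot,0)\not\equiv0$. Choose $z_0\in\Omega$ with $\Delta_0(z_0,0)\neq0$.

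Take a small complex polydisc about $(z_0,0)$ and remove $\{\rho=0\}$. The roots of $P$ form a finite covering of this set, whose fundamental group is $\mathbb Z$. So for some $d$ they are single-valued holomorphic functions of $(z,\rho^{1/d})$. They grow at most as a power of $1/|\rho|$.

By continuity, $f$ coincides with one root on the connected set $\Omega'\times(0,\rho_1)$. It therefore has a convergent expansion $\sum_{i\ge-i_0}f_i(z)\rho^{i/d}$. Boundedness removes the negative powers, and the claims follow. ∎

**Lemma 10.** *One party holds $G\in\mathbb R^{N\times N}$ and the other holds $H\in\mathbb R^{N\times N}$, with $\|G\|,\|H\|<1$. Both know $\rho$. Define $p,q\in\mathbb R^N$ by*
$$
q=Gp,\qquad p=Hq+e_1 .\tag{8}
$$
*Suppose a protocol with $s$ messages, semialgebraic in $\rho$ as well as the data, lets the holder of $H$ output $\tilde q$, where $\tilde q\to q$ as $\rho\to0$ for every $(G,H)$. Then $s\ge N\lfloor N/2\rfloor$.*

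**Proof.** Regard the messages as functions of $(G,H,\rho)$. By Lemma 9, we may restrict to a box on which they and $\tilde q$ are analytic.

Let $\mathcal A_j\subset\mathbb R^{N\times N}$ be the span of the $G$-gradients of the first $j$ messages, and let $\mathcal B_j$ be the span of their $H$-gradients. The orthogonal projectors $\Pi_j^{\mathcal A},\Pi_j^{\mathcal B}$ onto these spaces are semialgebraic and bounded. After a second application of Lemma 9, they are analytic, and so have constant rank. They and $\tilde q$ also converge, with first derivatives, as $\rho\to0$.

Fix $\rho$. The *$G$-fiber* at $(G,H)$ is the set of $G'$ for which $(G',H)$ gives the same first $j$ messages. By the constant rank theorem, it is a manifold with normal space $\mathcal A_j$. Define $H$-fibers in the same way. We use three properties.

(a) The spaces increase with $j$, by at most one dimension per step, and $\dim\mathcal A_j+\dim\mathcal B_j\le j$. Indeed, a message from the holder of $G$ leaves the $H$-fibers unchanged, and vice versa.

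(b) The derivative of $\Pi_j^{\mathcal A}$ vanishes in every direction $\dot H\perp\mathcal B_j$. Likewise, the derivative of $\Pi_j^{\mathcal B}$ vanishes in every direction $\dot G\perp\mathcal A_j$. Indeed, the inputs that produce a given sequence of messages form a product set. So moving along an $H$-fiber does not change the $G$-fiber, and vice versa.

(c) The $G$-gradient of each entry of $\tilde q$ lies in $\mathcal A_s$, since $\tilde q$ is constant on the final $G$-fibers.

Apart from the constant ranks, these properties are identities among the projectors, their first derivatives, and the first derivatives of $\tilde q$. They therefore hold in the limit $\rho\to0$, with $q$ in place of $\tilde q$. From now on we use the limiting spaces. Differentiating (8) gives
$$
\dot q=(I-GH)^{-1}\dot G\,p\quad\text{if }\dot H=0,\qquad
\dot p=(I-HG)^{-1}\dot H\,q\quad\text{if }\dot G=0 .\tag{9}
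$$

Define
$$
\mathcal U_j=\{\zeta\in\mathbb R^N:\zeta p^{\mathsf T}\in\mathcal A_j\},\qquad
\mathcal V_j=\{\zeta\in\mathbb R^N:\zeta q^{\mathsf T}\in\mathcal B_j\}.
$$
The rational functions $p$ and $q$ are not identically zero. On a smaller open set we may therefore assume that $p,q\ne0$, and that all these spaces have constant dimensions and smooth bases.

We have $\mathcal U_0=\{0\}$, and (c) and (9) give $\mathcal U_s=\mathbb R^N$. By (a), $\dim\mathcal U_j$ grows by at most one per step. Choose $j$ with $a:=\dim\mathcal U_j=\lfloor N/2\rfloor$, and put $b=\dim\mathcal V_j$.

We claim that $\dim\mathcal A_j\ge a(N-b)$. As $\dot H$ ranges over $\mathcal B_j^\perp$, the vector $\dot Hq$ ranges over $\mathcal V_j^\perp$. By (9), $\dot p$ then ranges over a space $\mathcal W$ of dimension $N-b$.

Let $\zeta$ be a smooth section of $\mathcal U_j$. Differentiate $(I-\Pi_j^{\mathcal A})(\zeta p^{\mathsf T})=0$ in such a direction $\dot H$. By (b),
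$$
\dot\zeta\,p^{\mathsf T}+\zeta\,\dot p^{\mathsf T}\in\mathcal A_j .
$$
Let $\pi$ be the orthogonal projector onto $p^\perp$, and consider the map $Y\mapsto Y\pi$ on $\mathcal A_j$. Its kernel contains $\mathcal U_jp^{\mathsf T}$, which has dimension $a$. Its image contains $\zeta(\pi\dot p)^{\mathsf T}$ for all $\zeta\in\mathcal U_j$ and $\dot p\in\mathcal W$. These matrices span at least $a(N-b-1)$ dimensions, which proves the claim.

Exchanging the parties gives $\dim\mathcal B_j\ge b(N-a)$. By (a),
$$
s\ge j\ge a(N-b)+b(N-a)=aN+b(N-2a)\ge N\lfloor N/2\rfloor .\qquad∎
$$

**Theorem 11.** *Let $n\ge6$, $L\ge11$ and $1\le\alpha<\infty$. The least number of messages in a semialgebraic protocol of ratio $\alpha$ for instances of size $n$ is*
$$
\Theta\big(n^2\min\{n^2,L\}\big).
$$
*The implied constants are absolute. In particular, they do not depend on $\alpha$.*

**Proof.** Lemma 4 gives an exact protocol with $O(n^4)$ messages. Alternatively, the party with fewer stages sends all its data and receives its controller matrices in return. This takes $O(n^2L)$ messages.

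For the lower bound, put
$$
m=\lfloor n/3\rfloor,\qquad h=\min\Big\{\big\lfloor (n-2)/2\big\rfloor,\ \big\lfloor\sqrt{(L-1)/10}\big\rfloor\Big\},\qquad N=mh .
$$
Apply Theorem 7 with $k=2h$ to the system (8), that is, to
$$
M=\begin{bmatrix}-G&I\\I&-H\end{bmatrix},\qquad \beta=\begin{bmatrix}0\\e_1\end{bmatrix}.
$$
The matrix $G$ enters only the first $10h^2$ stages, and $H$ only the remaining $10h^2+1$. Pad the instance to size $n$. Add stages with no state noise, no state cost and $B=C=0$ at both ends, so that the cut separates the two groups. The proof of Theorem 7 is unaffected.

A protocol of ratio $\alpha$, run on these instances, is semialgebraic in $(G,H,\rho)$. The vector $\chi$ of Theorem 7 is part of the future's output. By (7), it converges to $(p,q)$ as $\rho\to0$. Lemma 10 now gives at least $N\lfloor N/2\rfloor$ messages. Finally, $N\ge2$ and $N^2=\Theta(n^2\min\{n^2,L\})$. ∎

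In particular, for $T\ge n^2$, an algorithm with a finite ratio whose sweeps have Riccati width $O(n^2)$ needs $\Omega(n^2)$ sweeps.

## 7 Concluding remarks

The solution of Lessard and Nayyar can be computed in three sweeps of width $O(n^4)$. Among semialgebraic sweep algorithms for time-varying plants, with width independent of the horizon, neither the number of sweeps nor the order of the communication can be reduced. This remains true if any finite loss factor is accepted. The centralized problem needs two sweeps of width $O(n^2)$, although the optimal controllers have order $O(n)$ in both problems.

These are worst-case results. Theorem 6(ii) uses uniformly bounded data, but Theorems 6(i) and 11 use arbitrarily ill-conditioned instances. Theorem 11 therefore leaves room for iterative methods whose number of sweeps depends on the conditioning. Our constructions also rely on time variation, and we do not know whether comparable bounds hold for time-invariant plants.
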